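\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathsf{P}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\eps}{\varepsilon}

\title{On the sharp cost of cross-fitting with arbitrarily correlated units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-fitting makes an empirical process term negligible without restricting the learner. Balkus, Laith and Hejazi (2026) state that random folds keep this property for correlated units, given a central limit theorem at rate $r_n$ and mean squared error $o(1/r_n)$. We determine the worst-case order of their term. If the root mean squared error is $\delta$, the mutual information between folds is at most $M$, and the training size is uniform on $w$ consecutive values, the order is $\delta\sqrt{\kappa/n}$, where $\kappa=1+\min\{M,\sqrt{Mn/w},n\}$. The upper bound needs no limit theorem, stationarity or mixing. When $M=O(n)$, randomizing the fold proportions weakens the accuracy requirement to $o(\sqrt n/r_n^2)$. The lower bound shows that the earlier statement is false as written, and that neither an information bound nor random proportions alone can repair it. For fixed fold sizes and bounded-degree dependency graphs, we also find the worst-case order, which is governed by percolation.
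\end{abstract}

\section{Introduction}

Cross-fitting trains nuisance models on one part of a sample and evaluates an estimating function on the rest. For independent units, the held-out estimation errors are independent given the training data. Their average is therefore close to its conditional mean, whichever algorithm produced them. This argument, which goes back at least to \citet{Schick}, is the reason that debiased machine learning can use black-box learners \citep{DML}.

Correlated units break the argument. One response is to design folds that are nearly independent, as has been done for clusters \citep{Chiang}, networks \citep{Emmenegger} and time series \citep{Semenova}. Another is to restrict the learner through stability \citep{CaoLeung} or complexity conditions \citep{ChenChiang}; those works control an empirical process term centered at its marginal mean. A third is to center conditionally on the training data. \citet{Ciganovic} take this route for time series and assume that short memory survives the conditioning.

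The most general claim of the third kind is Theorem~1 of \citet{BLH}, hereafter BLH. It concerns ``as-independent'' splitting, which ignores the correlation altogether. It asserts that the conditionally centered term is $o_{\P}(1/r_n)$ whenever the data obey a central limit theorem (CLT) at rate $r_n\le\sqrt n$ and the learner has mean squared error (MSE) $o(1/r_n)$. The argument passes through the bound $I(X_{\rm train};X_{\rm eval})=O(n)$ on the mutual information between folds.

What actually controls this term? A CLT does not, because conditioning on the training fold can make nearly independent units strongly dependent. What helps is that this can happen at only a few training sizes. Each size at which it happens uses up part of the information shared by the folds, so a randomly chosen size is unlikely to be one of them.

\textbf{Contribution}. Section~\ref{sec:theory} turns this observation into a finite-sample bound for every joint distribution and every learner (Theorem~\ref{thm:main}). With $O(n)$ mutual information and random fold proportions, it gives the conclusion of BLH without their CLT or absolute continuity assumptions, under MSE $o(\sqrt n/r_n^2)$. This equals their requirement at $r_n=\sqrt n$ and is weaker at every slower rate. The bound is attained, up to a constant, for every information level and every amount of randomization (Theorem~\ref{thm:lower}). One of the extremal examples satisfies all the assumptions of BLH and violates their conclusion. Section~\ref{sec:applications} treats clustered, network and time series data, and gives a second sharp bound for fixed fold sizes on a dependency graph (Theorem~\ref{thm:graph}). Section~\ref{sec:conclusion} discusses the scope of the results.

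\section{Cross-fitting theory}\label{sec:theory}

\subsection{Setup}

Let $X=(X_1,\dots,X_n)$ have an arbitrary joint law, which may depend on $n$, with coordinates in a standard Borel space $\mathcal X$. Write $X_A=(X_i)_{i\in A}$. The target is $\psi=n^{-1}\sum_i\E f(X_i)$. Let $S$ be the training set, with $m=|S|$ and $N=n-m$, and let $\F=\sigma(S,X_S)$. A learner maps $(S,X_S)$ measurably to a function $\hat f$; any independent random seed can be conditioned on. Put $h=\hat f-f$, and let $\P_N$ denote the average over $S^c$. As in BLH,
\begin{equation}\label{eq:decomp}
\P_N\hat f-\psi=\underbrace{\P_Nf-\psi}_{\text{CLT term}}
+\underbrace{\E[\P_Nh\mid\F]}_{\text{nuisance bias}}+Z_n ,
\end{equation}
where the \emph{empirical process term} is
\[
Z_n=\frac1N\sum_{i\notin S}\Big(h(X_i)-\E[h(X_i)\mid\F]\Big).
\]
We measure accuracy by $\hat\delta_n^2=\E[\P_Nh^2\mid\F]$, assumed finite, and by the MSE $\delta_n^2=\E\hat\delta_n^2$. We write $I$ for mutual information and $H$ for Shannon entropy, with natural logarithms.

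For later comparison, BLH make three assumptions.
\begin{enumerate}
\item[(B1)] For each fixed $g$, the sample mean $\P_ng$ is asymptotically normal, and $r_n^2\Var(\P_ng)=O(r_n\P g^2/\sqrt n)$.
\item[(B2)] The MSE satisfies $\delta_n^2=o(1/r_n)$.
\item[(B3)] The joint law of the two folds and the product of their laws are mutually absolutely continuous.
\end{enumerate}

\subsection{Main Theorem}

We allow the size of the training set to be random. Fix $c\in(0,1/2)$ throughout.

\begin{definition}[As-independent splitting of width $w$]\label{def:split}
Independently of the data, draw an integer $m\in[cn,(1-c)n]$ such that $\Pr(m=a)\le1/w$ for every $a$. Then draw $S$ uniformly among the sets of size $m$. The split is \emph{exact} if $m$ is constant, so that $w=1$. It is \emph{jittered} if $w\ge\alpha n$ for a fixed $\alpha>0$.
\end{definition}

BLH use the exact split with $m\approx n(1-1/k)$. A training fraction drawn uniformly between $75\%$ and $85\%$ gives a jittered split. Neither scheme uses any knowledge of the dependence or discards any unit.

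\begin{assumption}[Information budget]\label{as:info}
For a number $M\ge0$, at least one of the following holds.
\begin{enumerate}
\item[(a)] $I(X_S;X_{S^c}\mid S)\le M$.
\item[(b)] There is a fixed map $T$ taking $q$ values, with $n\log q\le M$, such that $h(x)$ depends on $x$ only through $T(x)$.
\end{enumerate}
\end{assumption}

Part (a) restricts only the data, and part (b) only the error function. BLH obtain (a) with $M=O(n)$ from a bound on differential entropy. Differential entropy does not bound mutual information in general, so we state the condition as an assumption.

Put $Y_i=X_i$ in case (a) and $Y_i=T(X_i)$ in case (b). For $0\le l\le n-2$, let
\[
J_l=\text{the average of }I(Y_i;X_j\mid X_A)\text{ over all }|A|=l\text{ and distinct }i,j\notin A .
\]
The proof rests on two lemmas about these numbers. Their chain-rule calculations adapt the \emph{pinning lemma} of \citet{Montanari} and \citet{RT}, in the block form found in \citet{MR} and \citet{BV}. Controlling an average through the information in single observations follows \citet{Bu}, who refined \citet{XR}. We apply that idea to the sign of $Z_n$, which lets us assume only a second moment for $h$.

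\begin{lemma}[Reduction to one bit]\label{lem:bit}
There is an $\F$-measurable $V\in[0,1]$ such that $\E[|Z_n|\mid\F]\le\hat\delta_n\sqrt V$ and, for every integer $1\le b\le N$,
\[
\E[V\mid m]\le\frac2b+2\sum_{l=m}^{m+b-2}J_l .
\]
\end{lemma}

\begin{proof}
Let $U=1$ if $Z_n\ge0$ and $U=-1$ otherwise. Set $U_i=\E[U\mid\F,Y_i]$ and $V=N^{-1}\sum_{i\notin S}\Var(U_i\mid\F)$, so that $V\le1$. Given $\F$, the variable $h(X_i)$ is a function of $Y_i$. By the Cauchy--Schwarz inequality,
\[
\E[|Z_n|\mid\F]=\E[UZ_n\mid\F]=\frac1N\sum_{i\notin S}\Cov(U_i,h(X_i)\mid\F)\le\hat\delta_n\sqrt V .
\]

Now fix $S=s$. This leaves the law of $X$ unchanged and makes $U$ a function of $X$. By Pinsker's inequality, two laws on $\{-1,1\}$ with means $u$ and $u'$ have Kullback--Leibler divergence at least $(u-u')^2/2$. Hence
\[
\E\Var(U_i\mid X_s)\le2I(U;Y_i\mid X_s).
\]
Take distinct $i_1,\dots,i_b\notin s$ and write $X_{<t}=(X_{i_1},\dots,X_{i_{t-1}})$. The chain rule and data processing give
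\begin{align*}
I(U;Y_{i_t}\mid X_s)&\le I(U,X_{<t};Y_{i_t}\mid X_s)\\
&\le\sum_{u<t}I(Y_{i_t};X_{i_u}\mid X_s,X_{<u})+I(U;X_{i_t}\mid X_s,X_{<t}).
\end{align*}
Summed over $t$, the last terms total at most $H(U)\le\log2$. Average over all $s$ of size $m$ and all choices of $i_1,\dots,i_b$. The term indexed by $(u,t)$ averages to $J_{m+u-1}$, so
\[
b\,\E[V\mid m]\le2\log2+2\sum_{u=1}^{b-1}(b-u)J_{m+u-1}.
\]
Dividing by $b$ proves the claim.
\end{proof}

\begin{lemma}[All training sizes share one budget]\label{lem:budget}
Let $\mathcal L$ be the set of integers in $[cn,(1-c/2)n-1]$. Under Assumption~\ref{as:info}, $\sum_{l\in\mathcal L}J_l\le2M/(cn)$.
\end{lemma}

\begin{proof}
In case (a), order each fold at random and apply the chain rule in both arguments. This gives
\[
I(X_S;X_{S^c}\mid S)=\E\sum_{u=0}^{m-1}\sum_{v=0}^{N-1}J_{u+v}.
\]
The term $J_l$ appears $\min\{l+1,m,N,n-1-l\}$ times, which is at least $cn/2$ for $l\in\mathcal L$. In case (b), reveal the units other than $i$ in random order. The chain rule gives
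\[
\sum_{l=0}^{n-2}J_l=\frac1n\sum_{i=1}^nI\big(Y_i;(X_j)_{j\ne i}\big)\le\log q\le M/n .\qedhere
\]
\end{proof}

\begin{theorem}[As-independent splitting under arbitrary dependence]\label{thm:main}
Let the split have width $w$, let Assumption~\ref{as:info} hold, and put
\[
\kappa=1+\min\Big\{M,\ \sqrt{Mn/w},\ n\Big\}.
\]
Then, for every $t>0$,
\[
\E|Z_n|\le\delta_n\sqrt{\frac{5\kappa}{cn}}
\qquad\text{and}\qquad
\Pr\Big(|Z_n|>t\,\hat\delta_n\sqrt{\frac{5\kappa}{cn}}\Big)\le\frac1t .
\]
In particular, for a jittered split with $M=O(n)$ and any rate $r_n$,
\begin{equation}\label{eq:rate}
\hat\delta_n^2=o_{\P}(\sqrt n/r_n^2)\quad\Longrightarrow\quad Z_n=o_{\P}(1/r_n).
\end{equation}
\end{theorem}

\begin{proof}
Let $b_0=\lceil cn/2\rceil$ and $1\le b\le b_0$. Then $b\le N$, and every index $l$ in Lemma~\ref{lem:bit} belongs to $\mathcal L$. A given $l$ occurs only if $m$ takes one of $b-1$ values. The two lemmas therefore give
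\[
\E V\le\frac2b+\frac{4M}{cn}\min\Big\{1,\frac{b-1}{w}\Big\}.
\]
Taking $b=b_0$ yields $\E V\le4(1+M)/(cn)$. If $M>0$, taking $b=\min\{b_0,\lceil\sqrt{nw/M}\rceil\}$ yields
\[
\E V\le\frac4{cn}+\Big(2+\frac4c\Big)\sqrt{\frac{M}{nw}}\le\frac5{cn}\Big(1+\sqrt{Mn/w}\Big).
\]
Since also $V\le1$, we have $\E V\le5\kappa/(cn)$.

The first claim follows from $\E|Z_n|\le\E[\hat\delta_n\sqrt V]\le\delta_n\sqrt{\E V}$. The second follows from $\E[|Z_n|/\hat\delta_n]\le\sqrt{\E V}$, with $0/0=0$, and Markov's inequality. In the setting of \eqref{eq:rate} we have $\kappa=O(\sqrt n)$, so $Z_n=O_{\P}(\hat\delta_nn^{-1/4})$.
\end{proof}

Relative to independent data, an exact split thus costs a factor of order at most $(1+M)^{1/2}$, and a jittered split at most $(1+M)^{1/4}$. At the price of a logarithm and a mild regularity condition on $h$, every assumption on the dependence can be dropped.

\begin{corollary}[No assumption on the dependence]\label{cor:free}
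Let $\mathcal X\subset[0,1]^d$ and let the split be jittered. Suppose $h$ is Lipschitz in the maximum norm with constant at most $n^a$, for a fixed $a\ge0$. Then, for every joint law,
\[
Z_n=O_{\P}\big(\hat\delta_n(d\log n/n)^{1/4}+1/n\big).
\]
Hence $\hat\delta_n^2=o_{\P}((nd\log n)^{-1/2})$ implies $Z_n=o_{\P}(n^{-1/2})$.
\end{corollary}

\begin{proof}
Divide each axis into $\lceil n^{a+1}\rceil$ equal parts, and let $T$ send each point to a fixed point of $\mathcal X$ in the same cell. Replacing $h$ by $h\circ T$ changes $Z_n$ by at most $2/n$ and $\hat\delta_n$ by at most $1/n$. Apply Theorem~\ref{thm:main} under Assumption~\ref{as:info}(b) with $M=O(nd\log n)$, noting that $\kappa\le2n$.
\end{proof}

These results pass to $k$-fold cross-fitting with $k$ fixed. Order the units at random and cut the list at $\lfloor jn/k\rfloor+\zeta_j$ for $1\le j<k$, where the $\zeta_j$ are independent and uniform on $\{0,\dots,\lceil n/(3k)\rceil-1\}$. For large $n$, the complement of each fold is a jittered training set with $c=1/(2k)$. The cross-fit empirical process term is a convex combination of the $k$ single-split terms.

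\subsection{Sharpness}

All three regimes of $\kappa$ occur, even for exchangeable data and learners with no nuisance bias.

\begin{theorem}[Matching lower bound]\label{thm:lower}
There is $c_1>0$, depending only on $c$, with the following property. Let $m$ be uniform on $w\ge1$ consecutive integers in $[cn,(1-c)n]$, and let $M\ge0$ and $\delta>0$. There are
\begin{enumerate}
\item[(i)] an exchangeable law on $[0,1]^n$ with uniform marginals and density at least $1/2$ that satisfies Assumption~\ref{as:info}(a), and
\item[(ii)] a learner, symmetric in the training units, with $\hat\delta_n\le\delta$ and zero nuisance bias,
\end{enumerate}
such that
\[
\Pr\big(|Z_n|\ge c_1\delta\sqrt{\kappa/n}\big)\ge c_1 .
\]
These laws satisfy (B3). Along any sequence with $\kappa\to\infty$, they also satisfy (B1) with $r_n=\sqrt n$.
\end{theorem}

The construction is in the spirit of random coding. The data share hidden labels, and each observation rules out a small fraction of the wrong candidates. We arrange that, at every possible training size, some label has a good chance of being down to two candidates.

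\begin{proof}
Put $\kappa_0=\kappa-1$. If $\kappa_0<72/c$, take independent uniform data and $h(x)=\delta\operatorname{sign}(x-1/2)$. The Paley--Zygmund inequality gives $\Pr(|Z_n|\ge\delta/\sqrt{2N})\ge1/12$, which suffices.

Otherwise let $L=\lceil8n/\kappa_0\rceil$ and $\eps=1/L$. Then
\begin{equation}\label{eq:eps}
\frac{\kappa_0}{9n}\le\eps\le\frac{\kappa_0}{8n}\le\frac18,\qquad c\eps n\ge8 .
\end{equation}
Divide the range of $m$ into $R=\lceil w/L\rceil$ intervals of at most $L$ integers, with left endpoints $a_1,\dots,a_R$. Set $K_j=1+\lceil(1-\eps)^{-a_j}\rceil$.

\emph{Step 1: the law.} Each unit carries a binary array $W_i(j,\theta)$, for $j\le R$ and $\theta\le K_j$. Draw independent labels $\Theta_j$, uniform on $\{1,\dots,K_j\}$. An independent fair coin selects one of two regimes for the whole sample. In the \emph{planted} regime, $W_i(j,\Theta_j)=0$ for all $i,j$, and all other entries are independent Bernoulli$(\eps)$. Let $\nu$ be the resulting marginal law of one array. In the \emph{null} regime, the arrays are independent draws from $\nu$.

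Partition $[0,1]$ into intervals whose lengths are the atoms of $\nu$. Given the arrays, draw each $X_i$ independently and uniformly from the interval belonging to $W_i$. Then $X_i$ is uniform and determines $W_i$. The law of $X$ is exchangeable and has a density, to which the null regime contributes $1/2$ everywhere. This implies (B3).

\emph{Step 2: the information.} Let $\Lambda$ consist of the coin and the labels. The units are i.i.d.\ given $\Lambda$, so $I(X_S;X_{S^c}\mid S)\le H(\Lambda)$. We have $\log K_j\le\log3+8\eps n/7$ and $R\le1+w\eps$. By \eqref{eq:eps},
\[
H(\Lambda)\le R\Big(\log6+\frac87\eps n\Big)\le2R\eps n\le\frac{\kappa_0}4+\frac{w\kappa_0^2}{32n}\le M .
\]

\emph{Step 3: the learner.} Let $j$ index the interval containing $m$. Say that $\theta$ \emph{survives} if $W_i(j,\theta)=0$ for all $i\in S$. If exactly two values $\theta_1<\theta_2$ survive, output $\hat f=f+h$ with
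\[
h(x)=\frac{\delta}{\sqrt{2\eps}}\big(W(j,\theta_1)-W(j,\theta_2)\big),
\]
where $W$ is the array encoded by $x$. Otherwise let $h=0$. Given $\Lambda$ and $\F$, every held-out bit has mean at most $\eps$. Since $(u-v)^2\le u+v$ for bits, $\hat\delta_n\le\delta$.

In the planted regime, the likelihood of the training data is the same for all surviving values of $\Theta_j$ and is zero for the others. So $\Theta_j$ is conditionally uniform on the survivors, and $h(X_i)$ has conditional mean zero for $i\notin S$. The same is true in the null regime, by the symmetry of $\nu$. Thus the nuisance bias vanishes and $Z_n=\P_Nh$.

\emph{Step 4: the size of $Z_n$.} Condition on $m$ and on the planted regime. The true label survives, and the number of other survivors is $\Bin(K_j-1,\rho)$ with $\rho=(1-\eps)^m\le1/2$. Its mean $\mu$ satisfies $e^{-1}\le(1-\eps)^{L-1}\le\mu\le2$. Exactly two values therefore survive with probability
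\[
\mu(1-\rho)^{K_j-2}\ge\mu e^{-2\mu}\ge e^{-5}.
\]
Given this event, $|Z_n|$ has the law of $\delta\Bin(N,\eps)/(N\sqrt{2\eps})$. As $N\eps\ge8$, Chebyshev's inequality shows that the binomial is at least $N\eps/2$ with probability at least $1/2$. Unconditionally, then, with probability at least $e^{-5}/4$,
\[
|Z_n|\ge\delta\sqrt{\eps/8}\ge\frac{\delta}{12}\sqrt{\kappa/n}.
\]

\emph{Step 5: the CLT.} In the planted regime, let $\mathcal Ag=\E[g(X_1)\mid\Theta]$. Then $\mathcal A\mathcal A^*$ is the Markov operator that draws $X_1$ given $\Theta$ and redraws $\Theta$ from its posterior. It is a tensor product over $j$. The $j$th factor picks a uniform zero of row $j$, so it keeps the label with probability
\[
\pi_j=\E\frac1{1+\Bin(K_j-1,1-\eps)}=\frac{1-\eps^{K_j}}{K_j(1-\eps)}
\]
and otherwise moves to a uniformly chosen other label. Its eigenvalue on mean-zero functions is nonnegative and equals
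\[
\frac{K_j\pi_j-1}{K_j-1}\le\frac{\eps}{(1-\eps)(K_j-1)}\le\lambda:=2\eps e^{-c\eps n}.
\]
The null regime leaves the mean of $g$ unchanged. Hence $\Var(\E[g(X_1)\mid\Lambda])\le\lambda\Var g(X_1)$ for all $g\in L^2[0,1]$, and
\begin{equation}\label{eq:var}
\Var g(X_1)\le n\Var(\P_ng)\le(1+n\lambda)\Var g(X_1).
\end{equation}
If $\kappa\to\infty$, then $\eps n\to\infty$ and $n\lambda\to0$. For bounded nonconstant $g$, it follows that $\sqrt n(\E[g(X_1)\mid\Lambda]-\P g)\to0$ and $\Var(g(X_1)\mid\Lambda)\to\Var g(X_1)$ in probability. The Berry--Esseen theorem, applied given $\Lambda$, yields the CLT. Truncation and \eqref{eq:var} extend it to $L^2[0,1]$. The same argument applies within the evaluation fold.
\end{proof}

\begin{corollary}[Both changes are needed]\label{cor:false}
Conditions (B1)--(B3) with $r_n=\sqrt n$ do not imply $Z_n=o_{\P}(n^{-1/2})$. The implication fails for the exact split even when the mutual information is at most $n$. Without an information bound, it also fails for a uniformly jittered split.
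\end{corollary}

\begin{proof}
Take $\delta=n^{-1/3}$ in Theorem~\ref{thm:lower}, with $M=n$ in the first case and $M=n^2$ in the second. Then $\kappa=n+1$ and (B1)--(B3) hold, but $\sqrt n|Z_n|\ge c_1n^{1/6}$ with probability at least $c_1$.
\end{proof}

The first case contradicts Theorem~1 of BLH. Since the nuisance bias is zero, the split-sample estimator in \eqref{eq:decomp} is then not even $\sqrt n$-consistent. Taking $M=n$ with a uniformly jittered split shows that $o_{\P}$ cannot be relaxed to $O_{\P}$ in the hypothesis of \eqref{eq:rate}.

\section{Applications}\label{sec:applications}

We now turn to the three data structures studied by BLH. Mutual information can be infinite in these settings, for instance when units share a continuous covariate, so we begin with a complementary tool.

A graph $G$ on the units is a \emph{dependency graph} if $X_A$ and $X_{A'}$ are independent whenever $A$ and $A'$ are disjoint and no edge joins them. Let $D$ be its maximum degree. For a component $C$ of the induced graph $G[S]$, let $\partial C$ be the set of evaluation units adjacent to $C$. Call two evaluation units \emph{linked} if they are equal, adjacent, or in a common $\partial C$. Let $\Delta_i$ be the number of units linked to $i$. \emph{Site percolation} at density $p$ retains each vertex independently with probability $p$, and its clusters are the components of the retained vertices.

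\begin{lemma}[Conditional Bienaym\'e bound]\label{lem:graph}
Let $G$ be a dependency graph, let the split be exact, and put $e_i=\E[h(X_i)^2\mid\F]$. Then
\begin{equation}\label{eq:bien}
\E[Z_n^2\mid\F]\le\frac1{N^2}\sum_{i\notin S}\Delta_ie_i .
\end{equation}
Suppose further that $D$ is bounded and $m/n\to p$. Suppose also that, at some density $p'>p$, the percolation cluster $C_j$ of vertex $j$ satisfies $\sup_{n,j}\E|C_j|^2<\infty$. If $h$ is uniformly bounded and $\delta_n\to0$, then $Z_n=o_{\P}(n^{-1/2})$.
\end{lemma}

\begin{proof}
Fix $S$ and two unlinked evaluation units $i,j$. Let $A$ consist of $i$ and the components of $G[S]$ adjacent to $i$, and let $A'=\{j\}\cup(S\setminus A)$. No edge joins $A$ to $A'$, so $X_A$ and $X_{A'}$ are independent. Hence $X_i$ and $X_j$ are independent given $X_S$. For a linked pair, the conditional covariance of $h(X_i)$ and $h(X_j)$ is at most $(e_i+e_j)/2$. Summing gives \eqref{eq:bien}.

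For the second claim, give the vertices independent uniform marks. Let $S$ hold the $m$ smallest, and let the percolation retain the marks below $p'$. Outside an event of exponentially small probability, all of $S$ is retained, and then $\Delta_i\le1+D+D\sum_{j\sim i}|C_j|$. Since $\Delta_i\le n$ always, $\chi:=\E[N^{-1}\sum_{i\notin S}\Delta_i^2]$ is bounded. If $|h|\le\bar h$, then $e_i\le\bar h\sqrt{e_i}$. By \eqref{eq:bien} and the Cauchy--Schwarz inequality, $N\E Z_n^2\le\bar h\delta_n\sqrt\chi\to0$.
\end{proof}

\subsection{Clustered Data}

For independent clusters of size at most $s$, we have $\Delta_i\le s$, and \eqref{eq:bien} gives $\E Z_n^2\le s\delta_n^2/N$. Two-way clustering is harder, because an $n_1\times n_2$ array has a connected dependency graph. Its usual rate is $r_n=\min(n_1,n_2)^{1/2}$ \citep{Chiang}. BLH assume bounded cluster sizes. Theorem~\ref{thm:main} allows arbitrary sizes and requires no rate of the learner.

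\begin{corollary}[Two-way clusters of any size]
Let the $n=n_1n_2$ cells be independent given the collection $\Lambda$ of row and column effects, with $I(X_i;\Lambda)$ uniformly bounded. For a jittered split, $\hat\delta_n=o_{\P}(1)$ implies $Z_n=o_{\P}(\min(n_1,n_2)^{-1/2})$.
\end{corollary}

\begin{proof}
Conditional independence gives $I(X_S;X_{S^c}\mid S)\le I(X;\Lambda)\le\sum_iI(X_i;\Lambda)=O(n)$. Apply \eqref{eq:rate} with $r_n^2=\min(n_1,n_2)\le\sqrt n$.
\end{proof}

\subsection{Network and Spatial Data}

A bound on the degree does not suffice in a general network, because conditioning carries dependence along paths of training units. The relevant quantity is
\[
B=\max\Big\{1,\ \max_C|\partial C|\Big\},\qquad\beta=\E B,
\]
where $C$ ranges over the components of $G[S]$.

\begin{theorem}[Worst case on a given network]\label{thm:graph}
Fix $G$, an exact split and $\delta>0$. Over all laws with dependency graph $G$ and all learners with $\delta_n\le\delta$,
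\[
\delta\sqrt{\beta/N}\le\sup\E|Z_n|\le\delta\sqrt{(1+D\beta)/N}.
\]
The lower bound is attained with zero nuisance bias, $|h|\le\delta\sqrt{N/\beta}$, and $|Z_n|=\delta B/\sqrt{N\beta}$ almost surely.
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:bien}, the inequality $\Delta_i\le1+DB$, and the Cauchy--Schwarz inequality.

For the lower bound we use observations of relative signs, as in group synchronization \citep{Abbe}. For each set $s$ of size $m$, make an independent construction as follows. Choose a component $C$ of $G[s]$ with the largest boundary. Take a spanning tree of $C$, and attach each $i\in\partial C$ as a leaf by an edge $e(i)$ of $G$. Put independent uniform signs $\sigma_e$ on the edges of this tree. Each vertex of $C$ records the products $\sigma_e\sigma_{e'}$ over pairs of tree edges incident to it. Each leaf $i\in\partial C$ records $\sigma_{e(i)}$. If all boundaries are empty, one unit outside $s$ records a private uniform sign instead.

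Let $X_i$ consist of the index $i$ and its records for every $s$. It depends only on private signs and signs on edges at $i$, so $G$ is a dependency graph.

Suppose $S=s$, and fix an edge $e_0$ of the corresponding tree. The training data determine every product $\sigma_e\sigma_{e_0}$. They are unchanged when all signs on that tree are flipped, so $\sigma_{e_0}$ is uniform given $\F$. Let $\gamma=\delta\sqrt{N/\beta}$. At $i\in\partial C$, the learner multiplies the record $\sigma_{e(i)}$ by the known number $\gamma\sigma_{e(i)}\sigma_{e_0}$, giving $h(X_i)=\gamma\sigma_{e_0}$. Elsewhere it sets $h=0$. If the boundaries are empty, it uses $\gamma$ times the private sign. In both cases the conditional means vanish, $\delta_n^2=\gamma^2\beta/N=\delta^2$, and $|Z_n|=\gamma B/N$.
\end{proof}

On a lattice this produces a phase transition in the number of folds. Let $p_c$ be the critical density of site percolation on $\mathbb Z^d$, where $d\ge2$. We use two known facts. Below $p_c$, the size of the cluster of a vertex has an exponential tail \citep[Theorem~3]{AV}. Above $p_c$, there is $\tau>0$ such that a cube of $n$ sites contains a cluster of at least $\tau n$ sites with probability tending to one \citep{PP}.

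\begin{corollary}[A threshold for the number of folds]\label{cor:lattice}
Let $G$ be the nearest-neighbor graph on a cube of $n$ sites in $\mathbb Z^d$. Use the exact split with $m/n\to p=1-1/k$.
\begin{enumerate}
\item[(i)] If $p<p_c$, then $Z_n=o_{\P}(n^{-1/2})$ for every law with dependency graph $G$, whenever $h$ is uniformly bounded and $\delta_n\to0$.
\item[(ii)] If $p>p_c$, there is $\eta>0$ with the following property. For any prescribed $\delta_n>0$, some such law and learner have $\sup|h|=O(\delta_n)$ and $\Pr(|Z_n|\ge\eta\delta_n)\to1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:graph} with $p<p'<p_c$.

For (ii), use the marks from that proof with $p_c<p'<p$. With probability tending to one, $S$ contains all retained sites, so $G[S]$ has a component $C$ with $|C|\ge\tau n$. This $C$ is a component of $G-\partial C$, and so is determined by $\partial C$ and one vertex. There are thus at most $n\sum_{j\le\eta n}\binom nj$ candidates for $C$ with $|\partial C|\le\eta n$. Each candidate of size at least $\tau n$ lies in $S$ with probability at most $(1-c)^{\tau n}$. For small $\eta$, the union bound tends to zero, so $\Pr(B\ge\eta n)\to1$. Then $\eta n/2\le\beta\le N$ for large $n$, and the example in Theorem~\ref{thm:graph} has the stated properties.
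\end{proof}

On the square lattice, $0.55<p_c<0.68$ \citep{BE,Wierman}. With two folds, every bounded consistent learner therefore has a negligible empirical process term. With four or more, the worst case requires MSE $o(1/n)$.

\subsection{Time Series Data}

A series is \emph{$\ell$-dependent} if $(X_s)_{s\le t}$ and $(X_s)_{s>t+\ell}$ are independent for each $t$. For such series and bounded errors, the MSE requirement of BLH can be weakened from $o(n^{-1/2})$ to $o(1)$ with no change to their split. Jittering covers dependence of unlimited range.

\begin{corollary}[Finite and long memory]
\leavevmode
\begin{enumerate}
\item[(i)] Let the series be $\ell$-dependent with $\ell$ fixed, and use the exact split with $m/n\to p$. If $h$ is uniformly bounded and $\delta_n\to0$, then $Z_n=o_{\P}(n^{-1/2})$.
\item[(ii)] If $\sum_{t\le n}I(X_t;X_1,\dots,X_{t-1})=O(n)$ and the split is jittered, then \eqref{eq:rate} holds.
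\end{enumerate}
\end{corollary}

\begin{proof}
For (i), joining times at distance at most $\ell$ gives a dependency graph. At any density $p'\in(p,1)$, disjoint blocks of $\ell$ consecutive times are wholly deleted independently with probability $(1-p')^\ell$. No cluster crosses such a block, so cluster sizes have exponential tails and Lemma~\ref{lem:graph} applies.

For (ii), fix $S$ and add the units in time order. Adding $X_t$ increases the information between the folds by the information between $X_t$ and the past of the other fold, given the past of its own. This is at most $I(X_t;X_1,\dots,X_{t-1})$. Hence Assumption~\ref{as:info}(a) holds with $M=O(n)$.
\end{proof}

For example, take a stationary Gaussian series with variance $\sigma^2$ and one-step prediction variance $\sigma_0^2>0$. Each summand in (ii) is at most $\log(\sigma/\sigma_0)$, so long-memory series are included.

\section{Concluding Remarks}\label{sec:conclusion}

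BLH proposed that random folds can control the empirical process term without any knowledge of the correlation. This does not follow from a CLT. It does hold when the folds share $O(n)$ information and their proportions are random, and then MSE $o(\sqrt n/r_n^2)$ is the sharp requirement. Randomizing the proportions costs no data and no additional model fits.

Our results concern $Z_n$, the conditionally centered term in the main theorem of BLH. They do not bound the nuisance bias in \eqref{eq:decomp}. Under dependence that bias need not be of second order, even for a doubly robust estimating function, so inference requires a separate argument for it; see \citet{Ciganovic} for a sufficient condition in time series. For the same reason, we make no claim about the marginally centered term displayed in the corollaries of BLH. Finally, the lower bounds use laws that change with $n$ and deliberately constructed learners. They mark the limit of guarantees for black-box learners, and particular algorithms may do better.

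\end{document}
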